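# Joint Sign Inference from Weak Text on Arbitrary Networks: A Polynomial-Time Algorithm and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign of an edge in a social network can be predicted from its text and from the triangles around it. West, Paskov, Leskovec and Potts combined the two in a Markov random field, showed that its objective is NP-hard to minimize, and solved a relaxation with no accuracy guarantee. We determine how accurately this model can be solved in polynomial time. We assume that the texts are independent given the signs, with a known distribution carrying information $I$ per edge. If the signs are drawn from the model, unobserved edges lie in $k$ triangles on average, and triangle costs are $O(1/k)$, then a semidefinite program comes within $O(1/\sqrt{kI})$ of the Bayes error. This holds on every network and for every such table of costs. Under the randomized Exponential Time Hypothesis (ETH), the rate is optimal in the worst case for each fixed value of $kI\ge1$. The hard instances use balance costs and many observed edges. The algorithm rests on a result that assumes nothing about the signs: if each edge lies in at least $k$ triangles, the normalized triangle histograms can be estimated with mean error $O(1/\sqrt{kI})$, although estimating a prescribed one can require $kI^2=\Omega(1)$.

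## 1 Introduction

What one person writes about another is noisy evidence of their relationship. Their ties to common acquaintances are further evidence. West et al. (2014) joined the two sources in TRIANGLE BALANCE, which chooses edge signs to minimize a sum of edge costs and triangle costs. On two corpora, their joint model outperformed both of its parts.

Their work leaves two questions open. The first is computational. The objective is NP-hard, so how close can an efficient algorithm come to the model's best possible predictions? The second is statistical. Their most accurate predictor was a *leave-one-out* classifier that is told the true sign of every other edge. How much text does it take to replace that information?

We answer both for texts that are independent given the signs and have a known distribution. Let $k$ be the number of triangles per edge, and let $I$ be the mean squared confidence of a calibrated sentiment model. Both answers are governed by the product $kI$.

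- **The model can be solved to accuracy $1/\sqrt{kI}$** (Theorem 1). For signs drawn from the model with triangle costs $O(1/k)$, a polynomial-time algorithm exceeds the Bayes error by $O(1/\sqrt{kI})$. We assume no expansion, randomness or community structure in the network. For balance theory with bounded edge costs and no fixed evidence, a slower rate holds for triangle costs of any size (Corollary 2).
- **The rate is optimal under randomized ETH** (Theorem 2). The lower bound holds for every fixed value of $kI$. It uses instances in which most edge signs are given as evidence.
- **Weak text replaces the leave-one-out information** (Theorem 3). For arbitrary true signs, the normalized triangle features of that classifier can be estimated with mean error $O(1/\sqrt{kI})$. This is statistically optimal for small $I$ (Proposition 1).

The last result may be unexpected. A triangle informs us about one of its edges through a product of two noisy signs, so it carries information of order $I^2$. Estimating the features of a prescribed edge does require $kI^2=\Omega(1)$ in the worst case. Yet almost all edges can be handled together once $kI$ is large. For example, reveal a random fraction $\rho$ of the signs, where $1/k\ll\rho\ll1/\sqrt k$. Most edges then have no triangle whose other two signs are visible, but we still recover the triangle histograms of most edges.

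## 2 Background and related work

### 2.1 Signed-network analysis

Balance theory favors triangles whose signs multiply to $+1$. Status theory favors directed triangles that are consistent with a ranking. Leskovec et al. (2010) predict a sign from the histogram of triangle types around its edge. Bach et al. (2013) infer many signs jointly with hinge-loss Markov random fields, and West et al. (2014) add text to that approach.

Existing recovery guarantees typically assume latent factions and a particular pattern of observations. Chiang et al. (2014) complete a weakly balanced network from randomly sampled pairs. Tsourakakis et al. (2017) recover clusters from noisy queries. Globerson et al. (2015) and Foster et al. (2018) recover vertex labels on structured families of graphs. Our Theorem 3 assumes neither latent labels nor a graph family.

### 2.2 Optimization with noisy labels

The closest algorithmic work concerns constraint satisfaction with advice (Cohen-Addad et al., 2024; Ghoshal et al., 2024), where each variable comes with a hint of bias $\theta$. In our notation, $I=\theta^2$. Ghoshal et al. nearly solve Max 2-Lin at average degree of order $1/I$. For Max 3-Lin, they need degree of order $1/I^3$ and a nearly satisfiable instance, and they ask whether near satisfiability can be dropped. For constraints on the triangles of a graph, our Theorem 4 drops it and needs only degree of order $1/I$.

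We borrow two of their ideas. One is to penalize a convex program by its distance from the advice. The other is to prove hardness by spending exponential time on simulating the advice.

### 2.3 Mean-field models and cut norms

Models with many weak interactions behave like mixtures of product measures (Basak and Mukherjee, 2017; Eldan, 2018; see Mukherjee et al., 2026, for cubic interactions). This alone does not make them tractable: the general algorithms of Jain et al. (2019) take subexponential time.

On the complete graph, our upper bound is closely related to matrix denoising (Chatterjee, 2015) followed by the counting lemma for the cut norm (Lovász, 2012). Balachandran et al. (2013) also estimate network statistics by denoising first. Guédon and Vershynin (2016) use Grothendieck's inequality to control noise in sparse block models. The new step in our upper bound is to measure noise inside each ego network, which makes the counting argument valid on every graph. The new step in our lower bound is a nearly critical gadget that yields the matching rate.

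## 3 Model

### 3.1 Desiderata

We want a method that can use weak text. Two natural methods fall short.

The first is the relaxation of West et al. (2014, Eq. 7). It replaces signs by values in $[0,1]$ and charges a triangle $t$ for a configuration $w\in\{0,1\}^3$ in proportion to $\max\{0,1-\|x_t-w\|_1\}$. These charges all vanish on $[\frac13,\frac23]^3$. Suppose there is no evidence, the edge-cost weights are positive, and all sentiment probabilities lie in $[\frac13,\frac23]$. Then the unique optimum is the text-only prediction, however many triangles there are.

The second substitutes an unbiased estimate for each sign and averages over the $k$ triangles at an edge. For a binary text label with bias $\sqrt I$, the average of the products has variance $(I^{-2}-1)/k$. This method needs $kI^2$ to be large.

### 3.2 Problem formulation

**Notation.** Let $G=(V,E)$ be a simple graph with triangle set $T$. Edge directions, if present, enter through the triangle costs. The *embeddedness* $k_e$ is the number of triangles containing $e$. Signs take values $\pm1$. An arbitrary fixed set of signs is given as *evidence*, and $U\subseteq E$ denotes the remaining edges. We regard the unknown signs as a vector $x\in\{\pm1\}^U$.

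**Text.** Each $e\in U$ carries a text $y_e$. Given $x$, the texts are independent, and $y_e$ has a known law $P_{x_e}$. Put $\bar P=(P_++P_-)/2$ and define $p$ by $dP_\pm=(1\pm(2p-1))\,d\bar P$. Thus $p_e=p(y_e)$ is the output of a sentiment model calibrated on balanced classes. Define
$$I=\int(2p-1)^2\,d\bar P,\qquad z_e=\frac{2p_e-1}{I},$$
and assume $I>0$. Since $\int(2p-1)\,d\bar P=0$ and $dP_\pm\le2\,d\bar P$,
$$\mathbb E z_e=x_e,\qquad \operatorname{Var}z_e\le 2/I. \tag{1}$$

A *symmetric label* that is correct with probability $(1+\theta)/2$ has $I=\theta^2$. Revealing each sign independently with probability $\rho$ can be treated as part of the text, and changes $I$ to $\rho+(1-\rho)I$.

**Triangle scores.** For $e\in U$ and a triangle $t\ni e$, let $\varphi_{e,t}$ be a function of the other two signs of $t$, with $|\varphi_{e,t}|\le a_t$. Define
$$h_e(x)=\sum_{t\ni e}\varphi_{e,t},\qquad \sigma_e=\Big(\sum_{t\ni e}a_t^2\Big)^{1/2},\qquad \varepsilon=\frac1{|U|\sqrt I}\sum_{e\in U}\sigma_e. \tag{2}$$
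We extend all functions of signs multilinearly to $[-1,1]^U$. Every linear function of an edge's triangle histogram is a score of this form.

**Inference problem.** The TRIANGLE BALANCE objective is
$$F(x)=\sum_{e\in U}c_e(x_e)+\sum_{t\in T}d_t(x_t), \tag{3}$$
where we allow each triangle its own cost table. *Balance costs of strength $d$* are $d_t(x_t)=-d\prod_{e\in t}x_e$. The scores associated with $F$ are
$$\varphi_{e,t}=\tfrac12\big(d_t|_{x_e=-1}-d_t|_{x_e=1}\big),\qquad a_t=\tfrac12(\max d_t-\min d_t).$$

We say that the signs are *drawn from the model* if $X$ has law proportional to $e^{-F}$, for known finite costs, and the texts $Y$ are then generated from $X$. The posterior again has the form (3), with the text log-likelihoods absorbed into the edge costs. The *excess error* of a predictor is the expected fraction of $U$ that it mislabels, minus the same quantity for the Bayes rule $\operatorname{sign}\mathbb E[X_e\mid Y]$.

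### 3.3 Computational complexity

Our main results identify $\varepsilon$ as the price of running in polynomial time.

**Theorem 1.** *Suppose the signs are drawn from the model, with any network, evidence, edge costs and triangle costs. A polynomial-time algorithm computes numbers $\hat\eta_e\in[-1,1]$ with the following properties.*

1. *The predictor $\operatorname{sign}\hat\eta_e$ has excess error at most $85\varepsilon$. This remains true if the Bayes rule for each $e$ is also told every true sign other than $X_e$.*
2. *The posterior can be coupled with independent signs of means $\hat\eta_e$ so that the fraction of differing signs, averaged also over $Y$, is at most $43\varepsilon$.*

If $a_t\le\beta/k$ and the mean embeddedness over $U$ is at most $k$, Jensen's inequality gives $\varepsilon\le\beta/\sqrt{kI}$.

Randomized ETH states that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\gamma_0 n})$.

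**Theorem 2.** *Assume randomized ETH. There is a constant $c>0$ such that, for every rational $\lambda>0$, no randomized polynomial-time algorithm has excess error at most $c\min\{1,\lambda^{-1/2}\}$ on all instances of the following kind. For some $k$:*

- *every unobserved edge has embeddedness between $k-1$ and $2k$;*
- *the triangle costs are balance costs of a strength $d\in[1/k,2/k]$;*
- *the texts are symmetric labels with $kI=\lambda$.*

*The evidence and edge costs are unrestricted.*

These instances have $\varepsilon=\Theta(\lambda^{-1/2})$. Under randomized ETH, the best worst-case excess error in polynomial time is therefore $\Theta(\min\{1,\varepsilon\})$. We prove Theorem 1 in Sec. 5.1 and Theorem 2 in Appendix A.

### 3.4 Relaxation as a semidefinite program

We look for a fractional signing that is close to $z$ in a suitable seminorm. The seminorm must be strong enough to control the scores and weak enough that the noise $z-x$ is small in it.

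**Two standard facts.** For a real matrix $M$, let $\|M\|_{\infty\to1}=\max_{\|w\|_\infty\le1}\|Mw\|_1$. Let $\|M\|_{\rm G}$ be the maximum of $\sum M_{ij}\langle f_i,g_j\rangle$ over unit vectors $f_i,g_j$. This is the value of a semidefinite program, and Grothendieck's inequality gives
$$\|M\|_{\infty\to1}\le\|M\|_{\rm G}\le1.783\,\|M\|_{\infty\to1} \tag{4}$$
(Krivine, 1979; Alon and Naor, 2006). If $M$ has independent entries of mean zero, then
$$\mathbb E\|M\|_{\infty\to1}\le2\sum_i\Big(\sum_j\operatorname{Var}M_{ij}\Big)^{1/2}+2\sum_j\Big(\sum_i\operatorname{Var}M_{ij}\Big)^{1/2} \tag{5}$$
(Gittens and Tropp, 2009, Corollary 2).

**The ego norm.** Substitute the evidence into the scores and expand:
$$h_e(x)=h_e(0)+\sum_{f\in U}B_{ef}x_f+\sum_{t=\{e,f,g\}\subseteq U}A_{e,t}\,x_fx_g.$$
Two edges share at most one triangle. Parseval's identity for each $\varphi_{e,t}$ therefore gives
$$\sum_fB_{ef}^2\le\sigma_e^2,\qquad |A_{e,t}|\le a_t. \tag{6}$$

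For a vertex $v$ and $\xi\in\mathbb R^U$, define a matrix indexed by the neighbors of $v$ in $(V,U)$:
$$M_v(\xi)_{uw}=\begin{cases}A_{uv,\,uvw}\;\xi_{uw}&\text{if }uw\in U,\\0&\text{otherwise.}\end{cases}$$
It records $\xi$ on the ties among the acquaintances of $v$. The *ego norm* is the seminorm
$$\|\xi\|_\triangle=\|B\xi\|_1+\sum_{v\in V}\|M_v(\xi)\|_{\rm G}.$$

**Lemma 1.** *For all $x,x'\in[-1,1]^U$,*
$$\sum_{e\in U}|h_e(x)-h_e(x')|\le\|x-x'\|_\triangle.$$

*Proof.* Put $\xi=x-x'$ and $\bar x=(x+x')/2$, and let $\bar x_v=(\bar x_{vw})_w$. We have
$$x_{uw}x_{vw}-x'_{uw}x'_{vw}=\xi_{uw}\bar x_{vw}+\xi_{vw}\bar x_{uw}.$$
Hence, for $e=uv$,
$$h_e(x)-h_e(x')=(B\xi)_e+\big(M_v(\xi)\bar x_v\big)_u+\big(M_u(\xi)\bar x_u\big)_v.$$
Taking absolute values and summing over $e$ gives at most $\|B\xi\|_1+\sum_v\|M_v(\xi)\bar x_v\|_1$. Since $\|\bar x_v\|_\infty\le1$, the claim follows from (4). ∎

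**Lemma 2.** *For every true signing $x$, we have $\mathbb E\|z-x\|_\triangle\le42\,\varepsilon|U|$.*

*Proof.* Put $\xi=z-x$. By (1) and (6), $\mathbb E\|B\xi\|_1\le\sqrt{2/I}\sum_e\sigma_e$.

Split $M_v(\xi)$ into its strictly upper and lower triangular parts. Each $\xi_{uw}$ occurs at most once in each part, so each part has independent entries. The variances in row $u$ sum to at most $2\sigma_{uv}^2/I$, and those in column $w$ sum to at most $2\sigma_{vw}^2/I$. Applying (5) to both parts gives
$$\mathbb E\|M_v(\xi)\|_{\infty\to1}\le8\sqrt{2/I}\sum_{u:\,uv\in U}\sigma_{uv}.$$
Summing over $v$ counts each edge twice. By (4), the total is at most $(1+16\cdot1.783)\sqrt2\,\varepsilon|U|\le42\,\varepsilon|U|$. ∎

**Optimization problem.** The algorithm computes
$$\hat x\in\operatorname*{arg\,min}_{w\in[-1,1]^U}\|w-z\|_\triangle. \tag{7}$$
Replacing each $\|\cdot\|_{\rm G}$ by its dual program turns (7) into a single semidefinite program of polynomial size. We solve it to additive accuracy $\varepsilon|U|$. (If $\varepsilon=0$, all scores vanish and there is nothing to compute.)

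**Theorem 3.** *For every network, evidence set, family of triangle scores and true signing $x$,*
$$\frac1{|U|}\sum_{e\in U}\mathbb E\,|h_e(\hat x)-h_e(x)|\le85\,\varepsilon.$$

*Proof.* The true signing is feasible in (7), so
$$\|\hat x-x\|_\triangle\le\|\hat x-z\|_\triangle+\|z-x\|_\triangle\le2\|z-x\|_\triangle+\varepsilon|U|.$$
Apply Lemmas 1 and 2. ∎

## 4 Guarantees for arbitrary signs

In this section, the true signs need not follow any social theory.

### 4.1 Leave-one-out setting

Suppose that every $e\in U$ lies in a triangle, and let $k_H=|U|/\sum_{e\in U}k_e^{-1}$ be the harmonic mean of the embeddedness. Call the scores *normalized* if $|\varphi_{e,t}|\le1/k_e$. One example is the fraction of an edge's triangles that have a given type.

**Corollary 1.** *For normalized scores, the mean error in Theorem 3 is at most $\delta=150/\sqrt{k_HI}$. Moreover, let $g_e$ be any function of the texts and evidence. For every $\gamma>0$, the predictors $\operatorname{sign}(g_e+h_e(\hat x))$ and $\operatorname{sign}(g_e+h_e(x))$ disagree on an expected fraction of $U$ that is at most*
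$$\frac{\delta}{\gamma}+\frac1{|U|}\sum_{e\in U}\Pr\big(|g_e+h_e(x)|\le\gamma\big).$$

*Proof.* Take $a_t=\max_{e\in t\cap U}1/k_e$, with $a_t=0$ if $t\cap U$ is empty. Then
$$\sum_{e\in U}\sigma_e^2\le3\sum_ta_t^2\le3\sum_{e\in U}k_e^{-1}.$$
Cauchy–Schwarz gives $\varepsilon\le\sqrt{3/(k_HI)}$. If the predictors disagree on an edge with margin above $\gamma$, the score error there exceeds $\gamma$. Markov's inequality finishes the proof. ∎

The second predictor is a leave-one-out classifier using sentiment and triangle features. When $k_HI$ is large, we reproduce nearly all of its confident decisions without access to the true signs.

### 4.2 Statistical limits

Neither the rate nor the averaging over edges in Corollary 1 can be improved in general.

**Proposition 1.** *Let $G=K_{k+2}$, with no evidence and symmetric labels, and let $h_{uv}(x)=\frac1k\sum_{w\ne u,v}x_{uw}x_{vw}$.*

1. *If $kI^2\le1/6$, every estimator of the score of a prescribed edge has expected absolute error at least $1/2$ for some signing.*
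2. *If $1/k\le I\le1/400$, every estimator of all the scores has expected mean absolute error $\Omega(1/\sqrt{kI})$ for some signing.*

*Proof.* We use a two-point bound. Consider $n$ independent signs that all have mean $\alpha$ or all have mean $-\alpha$, where $n\alpha^2\le1/6$. The Kullback–Leibler divergence between the two cases is at most $3n\alpha^2\le1/2$, so their total variation distance is at most $1/2$. Thus a quantity equal to $D$ in one case and $-D$ in the other cannot be estimated with average absolute error below $D/2$.

For part 1, let $uv$ be the prescribed edge. Choose the signs $x_{uw}$, for $w\ne u,v$, uniformly at random. Set either $x_{vw}=x_{uw}$ for all such $w$, or $x_{vw}=-x_{uw}$ for all such $w$, and make the other edges positive. Then $h_{uv}=\pm1$. The $k$ products $y_{uw}y_{vw}$ are a sufficient statistic, and they have mean $\pm I$. The two-point bound applies.

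For part 2, split the vertices into $V_1,V_2$ with $|V_2|=b=\lfloor(k+2)/2\rfloor$. Make all edges within each part positive, and put $\tau=(6bI)^{-1/2}\le1$. For each $u\in V_1$, flip a fair coin to choose a mean $\pm\tau$, and draw the signs from $u$ to $V_2$ independently with that mean.

Fix $u\in V_1$ and $v\in V_2$, and reveal all signs except those from $u$ to $V_2$. Estimating $kh_{uv}$ now amounts to estimating $\sum_{w\in V_2\setminus\{v\}}x_{uw}$. In expectation, this sum is within $\sqrt b$ of $\pm\tau(b-1)$. The $b$ relevant labels have mean $\pm\tau\sqrt I$. The two-point bound gives error at least
$$\tfrac12\tau(b-1)-\sqrt b\ \ge\ \sqrt{b/(96I)}-\sqrt b\ \ge\ \tfrac12\sqrt{b/(96I)}.$$
Divide by $k$, and note that at least half of all edges join $V_1$ to $V_2$. ∎

### 4.3 The TRIANGLE BALANCE objective

The ego norm also yields a guarantee for the NP-hard objective itself.

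**Theorem 4.** *Let the true signing $x$ and the triangle costs be arbitrary, and let the edge costs be finite and depend on the texts in any way. A polynomial-time algorithm returns $x'\in\{\pm1\}^U$ with*
$$\mathbb E[F(x')-F(x)]\le85\,\varepsilon|U|.$$
*If all $a_t\le a$, the right side is at most $85\,a\sqrt{3|U||T|/I}$.*

*Proof.* Write $F(w)=F(0)+\langle\ell,w\rangle-Q(w)$, where $Q$ has only quadratic and cubic terms. For the scores associated with $F$, we have $\partial_eQ=h_e-h_e(0)$. Here $B$ is symmetric, and $A_{e,t}$ depends only on $t$. Thus, for $w\in[-1,1]^U$,
$$|\langle\xi,\nabla Q(w)\rangle|=\Big|\langle B\xi,w\rangle+\tfrac12\sum_vw_v^{\top}M_v(\xi)w_v\Big|\le\|\xi\|_\triangle.$$
So $Q$ is 1-Lipschitz on the cube in the ego norm.

Let $\hat w$ minimize $\langle\ell,w\rangle+\|w-z\|_\triangle$ over the cube, to accuracy $\varepsilon|U|$. Then
$$F(\hat w)-F(x)\le\langle\ell,\hat w-x\rangle+\|\hat w-z\|_\triangle+\|z-x\|_\triangle\le2\|z-x\|_\triangle+\varepsilon|U|.$$
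Since $F$ is multilinear, we can round one coordinate at a time without increasing it. Lemma 2 gives the first claim. The second follows from $\sum_{e\in U}\sqrt{k_e}\le\sqrt{3|U||T|}$. ∎

## 5 Guarantees for signs drawn from the model

### 5.1 Proof of Theorem 1

Let $g_e=\operatorname{artanh}(2p_e-1)+\frac12(c_e(-1)-c_e(1))$, which may be infinite. The Markov property gives
$$\eta_e:=\mathbb E[X_e\mid X_{U\setminus\{e\}},Y]=\tanh(g_e+h_e(X)).$$
The algorithm outputs $\hat\eta_e=\tanh(g_e+h_e(\hat x))$. Since $\tanh$ is 1-Lipschitz, Theorem 3, applied conditionally on $X$, gives
$$\frac1{|U|}\sum_e\mathbb E|\eta_e-\hat\eta_e|\le85\varepsilon. \tag{8}$$

The rule $\operatorname{sign}\eta_e$ is optimal given the texts and all other signs. Its error $\frac12\mathbb E(1-|\eta_e|)$ is therefore at most the Bayes error. Our rule depends only on $Y$, so its error is $\frac12\mathbb E(1-\eta_e\operatorname{sign}\hat\eta_e)$. The difference is
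$$\mathbb E\big[|\eta_e|\,\mathbf 1\{\operatorname{sign}\eta_e\ne\operatorname{sign}\hat\eta_e\}\big]\le\mathbb E|\eta_e-\hat\eta_e|.$$
Together with (8), this proves part 1.

For part 2, we compare two Gibbs samplers, as in Bresler and Nagaraj (2019) and Reinert and Ross (2019). Fix $Y$, and run a chain on pairs $(x,x')$ with $x$ in the support of the posterior, which is a subcube. Each step picks $e$ uniformly. It then uses one shared uniform variable to resample $x_e$ with mean $\eta_e(x)$ and $x'_e$ with mean $\hat\eta_e$.

Each of the two component chains has a unique stationary law. Hence any stationary law of the pair couples the posterior with the desired product measure. Stationarity gives $\Pr(x_e\ne x'_e)=\frac12\mathbb E|\eta_e(x)-\hat\eta_e|$. Average over $Y$ and apply (8). ∎

### 5.2 Balance theory at every strength

Theorem 1 becomes uninformative when the triangle costs are large. For balance theory, large costs create a margin, which we can use instead.

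**Corollary 2.** *Suppose $U=E$, every edge lies in a triangle, and $c_e(x_e)=-b_ex_e$ with $|b_e|\le b$. For signs drawn from the model with balance costs of any strength $d\ge0$, a polynomial-time algorithm has excess error at most $200\,(1+b)^{1/2}(k_HI)^{-1/4}$.*

*Proof.* Apply Corollary 1 to $\bar h_{uv}(x)=k_{uv}^{-1}\sum_wx_{uw}x_{vw}$, where $w$ ranges over common neighbors. The errors $\Delta_e=|\bar h_e(\hat x)-\bar h_e(X)|$ have mean at most $\delta$. We may assume $\delta\le1$, since otherwise the claimed bound exceeds 1. Put $\tau=\sqrt{(1+b)/\delta}$.

If $dk_e\le\tau$, predict $\operatorname{sign}(g_e+dk_e\bar h_e(\hat x))$. As in Sec. 5.1, these edges contribute at most $\tau\delta$ to the excess error.

If $dk_e>\tau$, predict $\operatorname{sign}\bar h_e(\hat x)$. This is correct unless $\Delta_e\ge1/2$ or at least a quarter of the triangles at $e$ are unbalanced. The first possibility contributes at most $2\delta$.

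To bound the second, let $Z$ be the normalizing constant of the model and $\mathbf 1$ the all-positive signing. Then
$$-F(\mathbf 1)\le\ln Z=\operatorname{Entropy}(X)-\mathbb EF(X).$$
It follows that the expected number of unbalanced triangles is at most $|E|(\ln2+2b)/(2d)$. Each edge in question lies in at least $\tau/(4d)$ of them, and each triangle has three edges. These edges thus contribute at most $12(1+b)/\tau$.

The total is $(\tau+2)\delta+12(1+b)/\tau\le15\sqrt{(1+b)\delta}$. ∎

### 5.3 Larger motifs

Higher-order interactions require no higher power of $1/I$. Fix $r\ge3$. For each $r$-set $S\subseteq V$ and each $e\in U$ inside $S$, let $\varphi_{e,S}$ be a function of the other signs inside $S$, with $|\varphi_{e,S}|\le a_S$. Put $h_e=\sum_S\varphi_{e,S}$ and
$$\varepsilon_r=\frac1{|U|\sqrt I}\sum_{\substack{R\subseteq V\\|R|=r-1}}\Big(\sum_{S\supset R}a_S^2\Big)^{1/2}.$$

**Theorem 5.** *For each fixed $r$, Theorem 3 holds for these scores, and Theorem 1 holds for models with costs on $r$-sets of vertices, with the error bounds replaced by $O_r(\varepsilon_r)$.*

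*Proof.* Order $V$ and write $S=\{v_1<\dots<v_r\}$. Expand each $\varphi_{e,S}$ into monomials in the unobserved signs. The coefficients have absolute value at most $a_S$.

A *pattern* specifies the pair of positions occupied by $e$, the set of pairs in a monomial, and one distinguished pair $i<j$ in that set. There are $O_r(1)$ patterns. Fix a pattern and the vertices in all positions other than $i,j$. Form the matrix whose $(v_i,v_j)$ entry is $\xi_{v_iv_j}$ times the corresponding coefficient. The entry is zero if the tuple is not increasing or the monomial is absent. Define the seminorm of $\xi$ as the sum of $\|\cdot\|_{\rm G}$ over all these matrices.

For the analogue of Lemma 1, write
$$\sum_e|h_e(x)-h_e(x')|=\sum_es_e\,(h_e(x)-h_e(x'))$$
with signs $s_e$. Telescope each monomial, in a fixed order of the position pairs. Each resulting term consists of a coefficient, one factor $(x-x')_{v_iv_j}$, and factors in $[-1,1]$ attached to other pairs, including $s_e$. Each of those other pairs contains at most one of $v_i,v_j$. The sum over $v_i,v_j$ is therefore a bilinear form in one of our matrices, evaluated at vectors in the cube. It is bounded by that matrix's norm.

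For the analogue of Lemma 2, each matrix has independent entries because $v_i<v_j$. A row corresponds to the set $R=S\setminus\{v_j\}$, and its variances sum to at most $(2/I)\sum_{S\supset R}a_S^2$. Columns behave likewise. For a fixed pattern, each $R$ corresponds to at most one nonzero row and one nonzero column across all the matrices. Now (4) and (5) bound the expected seminorm of $z-x$ by $O_r(\varepsilon_r|U|)$.

The proofs of Theorems 3 and 1 then apply unchanged. ∎

## 6 Discussion

Within the setting of Theorem 1, text and network structure compensate for each other at a definite rate. With triangle costs of order $1/k$, doubling the number of triangles per edge improves the guarantee as much as doubling the information in each text. The network's role is to make the model's local predictions estimable from noisy data, and the text's role is to steer inference past an NP-hard search. Theorem 2 shows that, under randomized ETH, no efficient method achieves a better trade-off in the worst case.

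The results have limits. We assume conditionally independent texts with a known distribution, which excludes sarcasm that is correlated with the surrounding signs. Our constants are too large to give useful numerical bounds on the corpora of West et al., and we report no experiments. For strong costs other than balance costs, Theorems 3 and 4 still apply, but we do not obtain a useful bound on the excess error. Finally, we do not know whether Theorem 2 remains true without evidence edges.

## A Proof of Theorem 2

The reduction hides each variable of a hard problem in the mean sign of a group of $k$ edges. We tune this mean to be a small multiple of $1/\sqrt{kI}$. It is then large enough to affect the Bayes error, yet small enough that the texts reveal little about the variable. Real parameters may be rounded to polynomially many bits without affecting the estimates below.

**Step 1: A hard source problem.** An instance is a function $J(s)$ of $s\in\{\pm1\}^N$. It is a sum of terms $\pm s_is_j$ (with $i\ne j$) and $\pm s_i$, with repetitions allowed and each variable occurring in at most $W$ terms. We are given its maximum value $J^*$ and promised that the maximizer $s^*$ is unique. The task is to find $s^*$.

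We claim that, for some constants $W$ and $\gamma>0$, no bounded-error algorithm does so in time $O(e^{\gamma N})$. We use two published results.

- Under randomized ETH, 3-SAT with at most one solution has no family of randomized $O(2^{\zeta n})$-time algorithms for all $\zeta>0$ (Calabro et al., 2008).
- For every $\zeta>0$, a 3-CNF on $n$ variables can be written, in time $2^{\zeta n}\operatorname{poly}(n)$, as a disjunction of at most $2^{\zeta n}$ 3-CNFs on the same variables, with each variable occurring $O_\zeta(1)$ times in each (Impagliazzo et al., 2001).

If the original formula has at most one solution, so does each of these sparse formulas. For each clause with $0/1$-valued literals $l_1,l_2,l_3$, repeated if necessary, introduce a new bit $w$ and the penalty
$$l_1l_2+(l_1+l_2)(1-2w)+w+(1-w)(1-l_3).$$
This is nonnegative. It vanishes exactly when $w=l_1\vee l_2$ and the clause is satisfied. In $\pm1$ variables, $-4$ times the total penalty equals $J-J^*$ for a function $J$ of the required form, with $N=O_\zeta(n)$ and $W=O_\zeta(1)$. A uniquely satisfiable formula gives a unique maximizer. If the claim failed for all $W$ and $\gamma$, we could thus solve the unique-solution problem in time $2^{2\zeta n}\operatorname{poly}(n)$ for every $\zeta$, a contradiction.

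Fix $W$ and $\gamma$ as in the claim. Let $H$ be the binary entropy in nats. Choose rational $c_0>0$ and $\delta_0\in(0,1/16)$ with
$$2c_0^2+H(8\delta_0)<\gamma. \tag{9}$$

**Step 2: The network.** Given $\lambda$, set
$$\mu=\min\{\tfrac12,\,c_0/\sqrt\lambda\},\qquad \beta=\frac{\operatorname{artanh}\mu}{\mu}\in(1,2),\qquad L=N^2,\quad q=N^{10},\quad k=Lq.$$
From now on, $N$ is large, and asymptotic notation may depend on $\lambda$, $W$ and $c_0$.

For each variable $i$, create a clique $C_i$ on $k$ vertices, all of whose edges are positive evidence. Divide it into $L$ *blocks* of size $q$. As in the reduction of West et al., add one vertex adjacent to all others. Its $Nk$ edges, the *spokes*, form $U$. We identify each spoke with its other endpoint.

- For each term $\pm s_is_j$, take an unused block in $C_i$ and one in $C_j$. Join them completely by evidence edges with the sign of the term.
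- For each term $\pm s_i$, take an unused block in $C_i$. Give each of its spokes the edge cost $\mp(\beta\mu/L)x_e$.

All other edge costs are zero. Use balance costs of strength $\beta/k$ and symmetric labels with $I=\lambda/k$. Each spoke has embeddedness $k-1$ or $k-1+q$, as the theorem requires.

**Step 3: Typical signings encode $s^*$.** Let $\nu_D$ be the mean sign of block $D$, and $\bar\nu_i$ the mean sign of $C_i$. Up to an additive constant,
$$-F(x)=\frac{\beta k}2\sum_i\bar\nu_i^2+\frac{\beta q}{L}\tilde J(\nu).$$
Here $\tilde J$ has a term $\pm\nu_D\nu_{D'}$ or $\pm\mu\nu_D$ for each term of $J$. Write $\mu s$ for the vector equal to $\mu s_i$ on all blocks of $C_i$. Then $\tilde J(\mu s)=\mu^2J(s)$. Moreover, $\tilde J$ depends on at most $WN$ blocks and is 1-Lipschitz in each.

Put $f(u)=H((1+u)/2)$. By the entropy estimate for binomial coefficients, the probability of an attainable vector $\nu$ is proportional to $\exp(\Phi(\nu)+O(NL\log q))$, where
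$$\Phi(\nu)=\frac{\beta k}2\sum_i\bar\nu_i^2+q\sum_Df(\nu_D)+\frac{\beta q}L\tilde J(\nu).$$

The function $\psi(u)=\beta u^2/2+f(u)$ has derivative $\beta u-\operatorname{artanh}u$. Its only maximizers are $\pm\mu$, and $\psi''(\mu)=\beta-(1-\mu^2)^{-1}<0$. Hence, for some $\kappa\in(0,\frac12]$ depending only on $\mu$,
$$\psi(u)\le\psi(\mu)-\kappa(|u|-\mu)^2\qquad(|u|\le1).$$
Let $s_i=\operatorname{sign}\bar\nu_i$, with ties broken arbitrarily. Since $f''\le-1$,
$$\begin{aligned}\frac{\beta k}2\bar\nu_i^2+q\sum_{D\subseteq C_i}f(\nu_D)&\le k\psi(\bar\nu_i)-\frac q2\sum_{D\subseteq C_i}(\nu_D-\bar\nu_i)^2\\&\le k\psi(\mu)-\kappa q\sum_{D\subseteq C_i}(\nu_D-\mu s_i)^2.\end{aligned}$$
On each of the at most $WN$ blocks appearing in $\tilde J$, apply
$$\frac{\beta q}L|\Delta|\le\frac{\kappa q}2\Delta^2+\frac{\beta^2q}{2\kappa L^2}$$
with $\Delta=\nu_D-\mu s_i$. This yields
$$\Phi(\nu)\le Nk\psi(\mu)+\beta\mu^2N^8J(s)-\frac{\kappa N^{10}}2\|\nu-\mu s\|_2^2+O(N^7). \tag{10}$$

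On the other hand, some attainable vector lies within $1/q$ of $\mu s^*$ in each coordinate. Near that point, $\Phi$ is $O(q)$-Lipschitz in each coordinate. Its value there is therefore at least
$$Nk\psi(\mu)+\beta\mu^2N^8J^*-O(N^3).$$

Call $\nu$ *typical* if every coordinate is within $1/N$ of the corresponding coordinate of $\mu s^*$. If $\nu$ is not typical, either $s\ne s^*$, so that $J(s)\le J^*-1$, or $\|\nu-\mu s\|_2^2>N^{-2}$. In both cases, (10) falls below the preceding value by $\Omega(N^8)$. There are only $\exp(O(N^3\log N))$ attainable vectors. Thus $\nu$ is typical with probability $1-o(1)$.

**Step 4: The texts reveal little.** Condition on a typical $\nu$, and let $m\in\mathbb R^U$ equal $\nu_D$ on block $D$. The blocks of $X$ are now independent, and each is uniform subject to its mean. Hoeffding's (1963) bound on the moment generating function for sampling without replacement gives
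$$\mathbb E\,e^{t\langle w,X-m\rangle}\le e^{2t^2|U|}\qquad(w\in[-1,1]^U,\ t\in\mathbb R). \tag{11}$$
We draw two consequences.

First, let $P$ be the conditional law of $Y$, and $P_0$ the uniform law on $\{\pm1\}^U$. Let $\tilde X$ be an independent copy of $X$ under the conditioning. Then $\langle m,\tilde X\rangle=\|m\|_2^2$, and so
$$\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^2=\mathbb E\prod_e(1+IX_e\tilde X_e)\le\mathbb E\,e^{I\langle X,\tilde X\rangle}\le e^{I\|m\|_2^2+2I^2|U|}\le e^{2c_0^2N}.$$
The last step uses $I|U|=\lambda N$, $|m_e|\le\mu+1/N$ and $\lambda\mu^2\le c_0^2$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$P_0(\mathcal E)\ge P(\mathcal E)^2e^{-2c_0^2N}. \tag{12}$$
This also holds for events involving an algorithm's independent random bits.

Second, the conditional mutual information between $X$ and $Y$ is at most $I|U|$, because each label has Kullback–Leibler divergence at most $I$ from a uniform sign. Let $X'\in\{\pm1\}^U$ be any prediction computed from $Y$. The Donsker–Varadhan inequality and (11) give $t\,\mathbb E\langle X',X-m\rangle\le(I+2t^2)|U|$. Taking $t=\sqrt I$, we obtain
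$$\mathbb E\langle X',X-m\rangle\le3\sqrt I\,|U|=o(|U|). \tag{13}$$

**Step 5: Decoding.** Let $x^\circ$ be the signing equal to $s_i^*$ on $C_i$. By Step 3, predicting $x^\circ$ has error $(1-\mu)/2+o(1)$, so the Bayes error is at most this.

Suppose a polynomial-time algorithm has excess error at most $\delta_0\mu$. Its output $X'$ satisfies
$$\mathbb E\langle X',X\rangle\ge\big(\mu(1-2\delta_0)-o(1)\big)|U|.$$
By (13) and Step 3, $\mathbb E\langle X',X\rangle=\mu\,\mathbb E\langle X',x^\circ\rangle+O(|U|/N)+o(|U|)$ serves as an upper estimate for the left side, so
$$\mathbb E\langle X',x^\circ\rangle\ge(1-2\delta_0-o(1))|U|.$$
Thus $X'$ differs from $x^\circ$ on an expected fraction at most $\delta_0+o(1)$ of the spokes. For some typical $\nu$, the conditional expectation of this fraction is at most $2\delta_0$.

Given that $\nu$, the fraction is at most $4\delta_0$ with probability at least $1/2$. In that event, taking the majority of $X'$ in each $C_i$ gives a vector within Hamming distance $8\delta_0N$ of $s^*$. By (12), the same event has probability at least $\frac14e^{-2c_0^2N}$ when the algorithm is run on uniformly random labels.

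The reduction therefore needs no genuine texts. It runs the algorithm on $\lceil8e^{2c_0^2N}\rceil$ independent uniform label vectors. After each run, it searches the Hamming ball of radius $8\delta_0N$ around the majority vector for an $s$ with $J(s)=J^*$. It finds $s^*$ with probability at least $1-e^{-2}$, in time
$$e^{(2c_0^2+H(8\delta_0))N}\operatorname{poly}(N).$$
By (9), this contradicts Step 1. The theorem follows with $c=\delta_0\min\{1/2,c_0\}$, which does not depend on $\lambda$. ∎

## References

N. Alon and A. Naor. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4).

S. Bach, B. Huang, B. London, and L. Getoor. 2013. Hinge-loss Markov random fields: Convex inference for structured prediction. In *UAI*.

P. Balachandran, E. Airoldi, and E. Kolaczyk. 2013. Inference of network summary statistics through network denoising. arXiv:1310.0423.

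A. Basak and S. Mukherjee. 2017. Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 168.

G. Bresler and D. Nagaraj. 2019. Stein's method for stationary distributions of Markov chains and application to Ising models. *Annals of Applied Probability*, 29(5).

C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. 2008. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3).

S. Chatterjee. 2015. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43(1).

K.-Y. Chiang, C.-J. Hsieh, N. Natarajan, I. Dhillon, and A. Tewari. 2014. Prediction and clustering in signed networks: A local to global perspective. *Journal of Machine Learning Research*, 15.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. 2024. Max-Cut with $\epsilon$-accurate predictions. Preprint.

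R. Eldan. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28.

D. Foster, D. Reichman, and K. Sridharan. 2018. Inference in sparse graphs with pairwise measurements and side information. In *AISTATS*.

S. Ghoshal, K. Makarychev, and Y. Makarychev. 2024. Constraint satisfaction problems with advice. arXiv:2403.02212.

A. Gittens and J. A. Tropp. 2009. Error bounds for random matrix approximation schemes. arXiv:0911.4108.

A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. 2015. How hard is inference for structured prediction? In *ICML*.

O. Guédon and R. Vershynin. 2016. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.

W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

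R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

V. Jain, F. Koehler, and A. Risteski. 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *STOC*.

J.-L. Krivine. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31.

J. Leskovec, D. Huttenlocher, and J. Kleinberg. 2010. Predicting positive and negative links in online social networks. In *WWW*.

L. Lovász. 2012. *Large Networks and Graph Limits*. American Mathematical Society.

S. Mukherjee, A. Sen, and Q. Wu. 2026. Joint parameters estimation in cubic tensor model. arXiv:2607.29619.

G. Reinert and N. Ross. 2019. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29(5).

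C. Tsourakakis, M. Mitzenmacher, K. G. Larsen, J. Błasiok, B. Lawson, P. Nakkiran, and V. Nakos. 2017. Predicting positive and negative links with noisy queries: Theory & practice. arXiv:1709.07308.

R. West, H. S. Paskov, J. Leskovec, and C. Potts. 2014. Exploiting social network structure for person-to-person sentiment analysis. *Transactions of the Association for Computational Linguistics*, 2. arXiv:1409.2450.
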